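\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\e}{\mathbf{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{High order universal portfolios and time correlations:\\ exact wealth exponents in weakly dependent markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Turinici's high order universal portfolios arise by repeatedly listing Cover's universal portfolio as a new asset. He left open which time patterns they exploit and when they outperform Cover's portfolio. We compute their almost sure wealth exponents for symmetric Dirichlet priors, every fixed order and any number of assets. The market is assumed weakly dependent and nondegenerate, with an interior log-optimal constant portfolio. The outcome is decided by the long-run variance ratio $v$ of the returns. If $v>1$, each order beats the previous one by an explicit power of the horizon. If $v<1$, each order loses an explicit power of the logarithm of the horizon. Sufficiently high orders eventually beat the best constant rebalanced portfolio chosen in hindsight if and only if $v>3$. For arbitrary priors of full support we prove a pathwise momentum inequality, valid in every market. In horse race markets this inequality characterizes the limits of high order universal portfolios.
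\end{abstract}

\section{Motivation and literature review}\label{sec:intro}

The universal portfolio (UP) of Cover \cite{cover} uses no model of the market, yet its wealth stays within a polynomial factor of that of the best constant rebalanced portfolio chosen in hindsight (BCRP). Both wealths are symmetric functions of the successive returns. They are therefore the same whether the returns trend or revert.

Several remedies are known. One can supply side information \cite{co,brk}. One can search the past for recurring patterns, which attains the log-optimal growth rate in stationary ergodic markets \cite{algoet,glu}. One can also allow the benchmark to move \cite{singer,zwzj}. In each case a mechanism for using time is built into the algorithm.

Turinici \cite{turinici} proposed a construction with no such mechanism. Add Cover's portfolio $UP^1$ to the list of assets, let $UP^2$ be the universal portfolio of the longer list, and continue. He showed by a three-period example that these high order universal portfolios (HOUP) depend on the order of the returns. He also gave a perturbative comparison of Sharpe ratios and observed in experiments that wealth grows with the order. His paper leaves the following questions:
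\begin{itemize}
\item In which markets does $UP^{\ell+1}$ outperform $UP^\ell$, and by how much?
\item When does a HOUP beat the BCRP, which $UP^1$ never does?
\item Which time patterns can the construction capture at all?
\end{itemize}

Theorem~\ref{thm:main} treats the first two questions as the horizon $T$ tends to infinity. It assumes Dirichlet priors and a nondegenerate, weakly dependent market of $K$ assets with an interior log-optimal constant portfolio. Let $v$ be the ratio of the long-run variance of the returns to their one-period variance. Then, almost surely and for every fixed $\ell$,
\[
UP^\ell_T=BCRP_T\cdot T^{\frac{K-1}{2}(\beta_\ell-1)+o(1)} .
\]
The exponents $\beta_\ell$ are explicit. They vanish if $v\le1$ and increase strictly from $0$ to $(v-1)^2/4$ if $v>1$. For $v<1$ we find an exact equivalent, which shows that every additional order is eventually harmful.

Theorem~\ref{thm:momentum} treats the third question, with arbitrary priors of full support. In every market, the allocation that a HOUP chooses for tomorrow would have done at least as well today as the one it actually held. In horse race markets, every strategy with this property is a limit of HOUPs.

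The exponent for $\ell=1$ is classical and comes from Laplace's method \cite{cover,cb}. The closest result we know for the higher orders is that of Gr\"unwald and de Rooij \cite{gdr}; see also \cite{gk}. For independent data from outside the model, they find a ratio of variances in the logarithmic redundancy of plug-in codes. Their ratio measures misspecification rather than serial dependence, and their predictor is not iterated. Almost sure logarithmic asymptotics of sequential predictors are studied in \cite{wei}. The variance ratio is the statistic of Lo and MacKinlay \cite{lm}. Our proof uses a transformation of Brownian motion due to Jeulin and Yor \cite{jy}. The new observation is that one step of Turinici's recursion acts on the fluctuations of the allocation through this transformation.

Section~\ref{sec:def} fixes the notation. Sections~\ref{sec:main} and~\ref{sec:priors} prove the two theorems. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes.

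\section{HOUP and the variance ratio: definitions and notations}\label{sec:def}

There are $K\ge2$ assets, with price relatives $f_t\in[0,\infty)^K\setminus\{0\}$ for $t\ge1$. We write $d=K-1$, $\Scal_n$ for the simplex of probability vectors in $\R^n$, and $\e_j$ for its vertices. A strategy chooses $u_t\in\Scal_K$ as a function of $f_1,\dots,f_t$, and its wealth is $\prod_{t\le T}\langle u_{t-1},f_t\rangle$. The constant strategy $b$ has wealth $\Vcal(b)_T$, and $BCRP_T=\max_b\Vcal(b)_T$.

\begin{definition}[HOUP, after \cite{turinici}]
For each $\ell\ge1$ let $\pi_\ell$ be a probability of full support on $\Scal_{K+\ell-1}$. Define recursively
\begin{gather*}
X^\ell_t=\Big(f_t,\frac{UP^1_t}{UP^1_{t-1}},\dots,\frac{UP^{\ell-1}_t}{UP^{\ell-1}_{t-1}}\Big),\\
UP^\ell_T=\int\prod_{t\le T}\langle\omega,X^\ell_t\rangle\,\pi_\ell(d\omega).
\end{gather*}
\end{definition}

The posterior $\nu^\ell_T$ is the probability proportional to $\prod_{t\le T}\langle\omega,X^\ell_t\rangle\pi_\ell(d\omega)$. Write $\omega=(p,w)$, where $p\in\R^K$ holds the weights of the original assets. Then $UP^\ell$ is the wealth of the strategy
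\begin{equation}\label{eq:alloc}
u^\ell_T=\int\Big(p+\sum_{j<\ell}w_ju^j_T\Big)\,\nu^\ell_T(d\omega).
\end{equation}
By full support, $UP^\ell_T$ and all coordinates of $u^\ell_T$ are positive. The portfolios studied in \cite{turinici} have uniform priors.

For $b$ in the interior of $\Scal_K$ define the excess returns
\[
\xi_t=\Big(\frac{f^k_t-f^K_t}{\langle b,f_t\rangle}\Big)_{k\le d}\in\R^d .
\]
They are automatically bounded. We describe an allocation $u$ by its deviation $a=(u_k-b_k)_{k\le d}$, so that
\begin{equation}\label{eq:dev}
\langle u,f_t\rangle=\langle b,f_t\rangle\,(1+\langle a,\xi_t\rangle).
\end{equation}
The deviations form a compact convex set $\Ccal$ with $0$ in its interior.

\begin{definition}[regular market, variance ratio]\label{def:regular}
A random market is \emph{regular} if there are an interior $b$, a positive definite matrix $\Sigma$ and, possibly on a larger probability space, a centered Brownian motion $B$ with covariance matrix $\Omega$, such that almost surely
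\begin{equation}\label{eq:H}
\Sigma_T:=\frac1T\sum_{t\le T}\xi_t\xi_t^\top\to\Sigma,\qquad
\sum_{t\le T}\xi_t=B_T+o(\sqrt T).
\end{equation}
The matrix $\Omega$ may be singular or zero. The \emph{variance ratio} is
\[
v=\tfrac1d\operatorname{tr}(\Sigma^{-1}\Omega).
\]
\end{definition}

\begin{remark}
Let $(f_t)$ be stationary and strongly mixing, with mixing coefficients $O(n^{-4})$. Suppose that $\E\xi_1=0$ for an interior $b$, which is the first order condition for $b$ to be the log-optimal constant portfolio. Suppose also that $\Sigma=\E\xi_1\xi_1^\top$ is invertible. Then the market is regular. The first limit in \eqref{eq:H} is the ergodic theorem. For the second, Kuelbs and Philipp \cite{kp} show that the partial sums of a bounded, centered, stationary sequence with this mixing rate equal $B_T+O(T^{1/2-\lambda})$ almost surely, for some $\lambda>0$, with $\Omega=\sum_{h\in\mathbb Z}\E\xi_0\xi_h^\top$. For two assets,
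\[
v=1+2\sum_{h\ge1}\operatorname{corr}(\xi_0,\xi_h).
\]
Thus $v>1$ expresses momentum and $v<1$ expresses mean reversion.
\end{remark}

\section{HOUP versus UP: the exact exponents}\label{sec:main}

Put $\gamma=(v-1)/2$. If $v\le1$, let $\beta_\ell=\lambda_\ell=0$ for all $\ell\ge1$. If $v>1$, let
\begin{equation}\label{eq:beta}
\beta_1=0,\qquad
\beta_{\ell+1}=\frac{(\gamma+\beta_\ell)^2}{v+\beta_\ell},\qquad
\lambda_\ell=\frac{\gamma+\beta_\ell}{v+\beta_\ell}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider a regular market, and let every $\pi_\ell$ be Dirichlet$(\alpha,\dots,\alpha)$ for a fixed $\alpha>0$. Almost surely, the following hold for every fixed $\ell\ge1$ as $T\to\infty$.
\begin{enumerate}
\item[(i)] We have
\[
\frac{\ln(UP^\ell_T/BCRP_T)}{\ln T}\longrightarrow\frac{K-1}2\,(\beta_\ell-1).
\]
\item[(ii)] The fraction of its wealth that $UP^{\ell+1}$ invests in the asset $UP^\ell$ tends to $\lambda_\ell$. The fractions invested in $UP^1,\dots,UP^{\ell-1}$ tend to $0$.
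\item[(iii)] If $v<1$, then
\[
\frac{UP^\ell_T}{UP^1_T}\sim\frac{\Gamma((K+\ell-1)\alpha)}{\Gamma(K\alpha)}
\Big(\frac{(K-1)(1-v)}2\ln T\Big)^{-(\ell-1)\alpha}.
\]
\end{enumerate}
Moreover, if $v>1$, then $\beta_\ell$ increases strictly to $(v-1)^2/4$ and $\lambda_\ell$ increases to $(v-1)/(v+1)$ as $\ell\to\infty$.
\end{theorem}

\begin{remark}[two thresholds]
The ratio $UP^{\ell+1}_T/UP^\ell_T$ tends to $\infty$ for every $\ell$ if $v>1$, and to $0$ for every $\ell$ if $v<1$. The ratio $UP^\ell_T/BCRP_T$ tends to $0$ for every $\ell$ if $v\le3$, and to $\infty$ for all large $\ell$ if $v>3$. The second order already beats the BCRP when $v>3+2\sqrt2$.
\end{remark}

Replacing $\xi$ by $\Sigma^{-1/2}\xi$ and $a$ by $\Sigma^{1/2}a$, we assume in this section that $\Sigma=I$ and $\operatorname{tr}\Omega=dv$. The proof needs three lemmas. The first two give coordinates for the fluctuations of an allocation. The third solves the optimization problem that the posterior faces in these coordinates.

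For real $t>0$ define
\[
B^0=B,\qquad B^{i+1}_t=B^i_t-\int_0^t\frac{B^i_s}s\,ds,\qquad Z_i(t)=\frac{B^i_t}t,
\]
so that
\begin{equation}\label{eq:shift}
\frac1T\int_0^TZ_i(t)\,dt=Z_i(T)-Z_{i+1}(T).
\end{equation}
We measure errors against
\[
\rho_t=\frac{M_t}{\sqrt t},\qquad
M_t=1+t^{-1/4}\sup_{0\le r<s\le t}\frac{\|B_s-B_r\|}{(s-r)^{1/4}} .
\]
Since $t^{3/4}\rho_t$ is nondecreasing,
\begin{equation}\label{eq:rho}
\int_0^T\rho_t\,dt\le4T\rho_T,\qquad \rho_s\le2\rho_t\quad(t/2\le s\le t).
\end{equation}

\begin{lemma}\label{lem:bm}
There are constants $C_i$ such that almost surely:
\begin{enumerate}
\item[(a)] $\|Z_i(t)\|\le C_i\rho_t$, and $\|Z_i(t)-Z_i(s)\|\le C_i\delta^{1/4}\rho_t$ whenever $0<\delta\le1$ and $t/(1+\delta)\le s\le t$;
\item[(b)] $M_T^2=O(\ln\ln T)$ and $\int_1^T\rho_t^2\,dt=O(\ln T)$;
\item[(c)] $\int_1^T\langle Z_i,Z_j\rangle\,dt=(dv\,\mathbf 1_{i=j}+o(1))\ln T$.
\end{enumerate}
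\end{lemma}

These facts concern Brownian motion only and are proved in Appendix~\ref{app}. From now on we fix a sample path on which they and \eqref{eq:H} hold. Constants may depend on the path.

Let $c=(c_0,c_1,\dots)$ be a finitely supported real sequence. We say that a sequence $(a_t)_{t\ge0}$ in $\R^d$ has \emph{profile} $c$ if
\[
a_t=\sum_ic_iZ_i(t)+o(\rho_t).
\]
By \eqref{eq:H}, the sample mean of $\xi$ has profile $(1,0,\dots)$.

\begin{lemma}\label{lem:profile}
If $a$ and $a'$ have profiles $c$ and $c'$, then
\begin{align}
\sum_{t\le T}\langle a_{t-1},\xi_t\rangle\langle a'_{t-1},\xi_t\rangle&=(dv\langle c,c'\rangle+o(1))\ln T,\label{eq:quad}\\
\frac1T\sum_{t\le T}\langle a_{t-1},\xi_t\rangle\,\xi_t&=\sum_ic_i\big(Z_i(T)-Z_{i+1}(T)\big)+o(\rho_T).\label{eq:cross}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Let $N(t)=\xi_{\lceil t\rceil}\xi_{\lceil t\rceil}^\top-I$. It is bounded, and $\int_0^TN=o(T)$. Let $(\varphi,h)$ be either $(Z_i,\rho)$ or $(Z_iZ_j^\top,\rho^2)$. Put $H_T=Th_T+\int_1^Th$, which tends to infinity. We claim that
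\begin{equation}\label{eq:avg}
\int_1^TN(t)\varphi(t)\,dt=o(H_T).
\end{equation}
Fix $\delta\in(0,1]$ and let $T_k=T(1+\delta)^{-k}$. On $[T_{k+1},T_k]$ replace $\varphi$ by $\varphi(T_k)$. By Lemma~\ref{lem:bm}(a) the error is at most $C\delta^{5/4}T_kh_{T_k}$. The remaining integral obeys the same bound once $T_{k+1}$ exceeds some $t_0(\delta)\ge1$, because $\int_0^tN=o(t)$. For $k\ge1$, \eqref{eq:rho} gives $\delta T_kh_{T_k}\le4\int_{T_k}^{T_{k-1}}h$. The integral in \eqref{eq:avg} therefore has norm at most $C'\delta^{1/4}H_T+O_\delta(1)$, which proves the claim.

In the first case $H_T\le5T\rho_T$, and in the second $H_T=O(\ln T)$. By Lemma~\ref{lem:bm}(a) and \eqref{eq:rho}, we have $a_{\lceil t\rceil-1}=\sum_ic_iZ_i(t)+o(\rho_t)$ for real $t\to\infty$. Write the two sums as integrals of step functions, insert this expansion, and discard the terms containing $N$ by \eqref{eq:avg}. Then \eqref{eq:quad} follows from Lemma~\ref{lem:bm}(b,c), and \eqref{eq:cross} from \eqref{eq:shift} and \eqref{eq:rho}.
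\end{proof}

Write $(1,c)$ for the sequence $(1,c_0,c_1,\dots)$ and put
\begin{equation}\label{eq:J}
J(c)=\gamma\sum_ic_i-\frac v2\sum_ic_i^2,\qquad\text{so that}\quad J((1,c))=J(c)-\frac12 .
\end{equation}
Define $\bar c^{\,0}=0$ and, for $m\ge1$,
\[
c^m=(1,\bar c^{\,m-1}),\qquad \bar c^{\,m}=\lambda_mc^m .
\]
For $w\in[0,\infty)^m$ put $|w|=\sum_jw_j$ and $c^w=\sum_jw_jc^j$. Let $D_m$ be the set of such $w$ with $|w|\le1$.

\begin{lemma}\label{lem:qp}
The last sentence of Theorem~\ref{thm:main} holds. Furthermore, for $m\ge1$:
\begin{enumerate}
\item[(a)] $\lambda_m<1$, and the unique maximizer of $J(c^w)$ on $D_m$ is $w^*=\lambda_m\e_m$, with value $\beta_{m+1}/2$;
\item[(b)] $J(c^m)=(\beta_m-1)/2$, and $J(c^w)\le(\beta_{m+1}-1)/2$ whenever $|w|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:qp}]
If $v\le1$, then $c^w=(|w|,0,\dots)$ and $J(c^w)=\gamma|w|-v|w|^2/2<0$ for $w\ne0$. This gives (a).

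Let $v>1$. Since $v=1+2\gamma$, the recursion \eqref{eq:beta} reads
\[
\gamma^2-\beta_{m+1}=(\gamma^2-\beta_m)\Big(1-\frac1{v+\beta_m}\Big).
\]
Hence $\beta_m$ increases strictly to $\gamma^2$. Since $0<\gamma<v$, the numbers $\lambda_m\in(0,1)$ increase to $\gamma/(1+\gamma)=(v-1)/(v+1)$.

We show by induction that
\begin{equation}\label{eq:foc}
\gamma\sum_i\bar c^{\,m}_i=v\sum_i(\bar c^{\,m}_i)^2=\beta_{m+1}.
\end{equation}
This holds for $m=0$. If it holds for $m-1$, then $\gamma\sum_ic^m_i=\gamma+\beta_m$ and $v\sum_i(c^m_i)^2=v+\beta_m$. Multiplying these by $\lambda_m$ and $\lambda_m^2$ gives \eqref{eq:foc}. It follows that $J(\bar c^{\,m})=\beta_{m+1}/2$ and $\sum_i(\gamma-v\bar c^{\,m}_i)c^m_i=0$.

The sequence
\[
\bar c^{\,m}=(\lambda_m,\ \lambda_m\lambda_{m-1},\ \dots,\ \lambda_m\cdots\lambda_1,\ 0,\dots)
\]
is coordinatewise nondecreasing in $m$. So for $j\le m$ the derivative of $J(c^w)$ in $w_j$ at $w^*$ is
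\[
\sum_i(\gamma-v\bar c^{\,m}_i)c^j_i\le\sum_i(\gamma-v\bar c^{\,j}_i)c^j_i=0,
\]
with equality for $j=m$. By concavity $w^*$ is a maximizer. It is unique because $J$ is strictly concave and $c^1,\dots,c^m$, whose supports increase strictly, are linearly independent.

For every $v$, the first part of (b) follows from \eqref{eq:J}. If $|w|=1$, then $c^w=(1,\sum_jw_j\bar c^{\,j-1})=(1,c^{w'})$ for some $w'\in D_m$. Now use \eqref{eq:J} and (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a^j_t$ be the deviation of $u^j_t$, and let $W^j_T=UP^j_T/\Vcal(b)_T$. We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
a^j\text{ has profile }c^j,\qquad \ln W^j_T=(d\,J(c^j)+o(1))\ln T .
\end{equation}
Assume this for $j\le m$. The case $m=0$ starts the induction, with $D_0=\{0\}$ and $w^*=0$.

Under $\pi_{m+1}$, the vector $w$ has a law $\mu_m$ of full support on $D_m$. The vector $p/(1-|w|)$ is independent of $w$ and has law $\pi_1$. Its deviation $\zeta$ has a density $g$ on $\Ccal$ that is continuous and positive near $0$. Put $z=(1-|w|)\zeta$ and $a^w=\sum_jw_ja^j$. By \eqref{eq:alloc} and \eqref{eq:dev},
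\[
W^{m+1}_T=\int e^{F_T(z,w)}\,d\pi_{m+1},\qquad
a^{m+1}_T=\int(z+a^w_T)\,d\nu^{m+1}_T,
\]
where
\[
F_T(z,w)=\sum_{t\le T}\ln\big(1+\langle z+a^w_{t-1},\xi_t\rangle\big).
\]
Step A evaluates $F_T(0,w)$, step B integrates in $z$, step C integrates in $w$, and step D proves (iii). All estimates are uniform in $w$ over the stated range.

\medskip\noindent\textbf{Step A.}
Let $x_t=\langle a^w_{t-1},\xi_t\rangle$. Then $|x_t|\le C|w|\rho_t$. The numbers $1+x_t$ are bounded away from $0$ uniformly in $t$ and $w$: they are positive and continuous in $w$, and they tend to $1$ uniformly. Since $\sum_t\rho_t^3<\infty$, Taylor's formula and \eqref{eq:quad} give
\[
F_T(0,w)=\sum_jw_j\Lambda^j_T-\Big(\frac{dv}2\sum_i(c^w_i)^2+|w|\,o(1)\Big)\ln T,
\]
where $\Lambda^j_T=\sum_{t\le T}\langle a^j_{t-1},\xi_t\rangle$.

The error term in a profile is too large to evaluate $\Lambda^j_T$ directly. We use instead the identity $F_T(0,\e_j)=\ln W^j_T$. With \eqref{eq:ind}, it gives $\Lambda^j_T=(d\gamma\sum_ic^j_i+o(1))\ln T$. Therefore
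\begin{equation}\label{eq:F0}
F_T(0,w)=\big(d\,J(c^w)+|w|\,o(1)\big)\ln T\qquad(w\in D_m).
\end{equation}

\medskip\noindent\textbf{Step B.}
Put $\eta_t=\xi_t/(1+x_t)$ and $\hat z_T(w)=T^{-1}\sum_{t\le T}\eta_t$. Then
\[
G_T(z,w):=F_T(z,w)-F_T(0,w)=\sum_{t\le T}\ln(1+\langle z,\eta_t\rangle).
\]
We have $\eta_t=\xi_t-x_t\xi_t+O(x_t^2)$ and $\sum_{t\le T}x_t^2=O(\ln T)$. So \eqref{eq:H} and \eqref{eq:cross} give
\begin{equation}\label{eq:zhat}
\hat z_T(w)+a^w_T=Z_0(T)+\sum_ic^w_iZ_{i+1}(T)+o(\rho_T).
\end{equation}
In particular $\hat z_T(w)=O(\rho_T)$. Since $\sum_{t\le T}|x_t|=O(|w|T\rho_T)$, we also have
\begin{equation}\label{eq:lip}
\hat z_T(w)-\hat z_T(0)=O(|w|\rho_T),\qquad
\frac1T\sum_{t\le T}\eta_t\eta_t^\top=\Sigma_T+O(\rho_T).
\end{equation}

On each interval $[-1,R]$ we have $\ln(1+y)\le y-c_Ry^2$ with $c_R>0$. Hence there are $c,C>0$ such that, for large $T$ and all $(z,w)$ in the support of the prior,
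\begin{equation}\label{eq:global}
G_T(z,w)\le CT\rho_T\|z\|-cT\|z\|^2 .
\end{equation}
This has two consequences. First, $G_T\le O(M_T^2)=O(\ln\ln T)$ everywhere. Taking $w=0$ gives
\begin{equation}\label{eq:bcrp}
0\le\ln(BCRP_T/\Vcal(b)_T)=O(\ln\ln T).
\end{equation}
Second, with $r_T=(\ln T)/\sqrt T$, we have $G_T\le-\frac c2(\ln T)^2$ whenever $\|z\|>r_T$ and $T$ is large.

For $\|z\|\le r_T$, Taylor's formula and \eqref{eq:lip} give
\[
G_T(z,w)=T\langle z,\hat z_T(w)\rangle-\frac T2z^\top\Sigma_Tz+O(Tr_T^3),
\]
and $Tr_T^3\to0$. Fix $\epsilon\in(0,1)$ and suppose that $|w|\le1-\epsilon$. On the ball $\|z\|\le r_T$, the prior density of $z$ given $w$ is $(1+o(1))g(0)(1-|w|)^{-d}$. The Gaussian law with mean $\Sigma_T^{-1}\hat z_T(w)$ and covariance $(T\Sigma_T)^{-1}$ gives this ball mass $1-o(1)$. So the prior integral of $e^{F_T}$ over the ball, given $w$, is
\begin{multline}\label{eq:laplace}
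I_T(w)=\frac{(1+o(1))\,g(0)}{(1-|w|)^d}\Big(\frac{2\pi}T\Big)^{d/2}\\
\times\exp\Big(F_T(0,w)+\frac T2\hat z_T(w)^\top\Sigma_T^{-1}\hat z_T(w)\Big).
\end{multline}
Conditionally on $w$ and on the ball, the posterior density of $z$ is uniformly $1+o(1)$ times this Gaussian density. Its mean is therefore
\begin{equation}\label{eq:mean}
\Sigma_T^{-1}\hat z_T(w)+o(T^{-1/2})=\hat z_T(w)+o(\rho_T).
\end{equation}

\medskip\noindent\textbf{Step C.}
Put $q=d(\beta_{m+1}-1)/2$. We split the integral defining $W^{m+1}_T$ into three regions.

The region $\|z\|>r_T$ contributes less than any negative power of $T$, by step B and \eqref{eq:F0}.

The region $\|z\|\le r_T$, $|w|>1-\epsilon$ is empty if $m=0$. Otherwise $1-|w|$ has a Beta$(K\alpha,m\alpha)$ law, and $\|z\|\le r_T$ forces $1-|w|\le\sqrt{r_T}$ or $\|\zeta\|\le\sqrt{r_T}$. So the region has prior mass $O(T^{-2\kappa})$, for some $\kappa>0$ independent of $\epsilon$. By Lemma~\ref{lem:qp} and continuity, we can choose $\epsilon$ so small that $|w^*|<1-\epsilon$ and that $d\,J(c^w)\le q+\kappa$ whenever $|w|>1-\epsilon$. The region then contributes at most $T^{q-\kappa+o(1)}$.

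The main region is $\|z\|\le r_T$, $|w|\le1-\epsilon$. There \eqref{eq:F0} and \eqref{eq:laplace} give
\[
I_T(w)=T^{\,d\,J(c^w)-d/2+o(1)}.
\]
By Lemma~\ref{lem:qp}(a) and the full support of $\mu_m$, this region contributes $T^{q+o(1)}$. Its part outside any fixed neighborhood of $w^*$ has a strictly smaller exponent.

Thus $W^{m+1}_T=T^{q+o(1)}$, where $q=d\,J(c^{m+1})$, and the posterior law of $w$ converges to the point mass at $w^*$. The first region has posterior mass smaller than any power of $T$. The second has polynomially small posterior mass, and $\|z+a^w_T\|=O(r_T)$ on it. Both therefore contribute $o(\rho_T)$ to $a^{m+1}_T$. On the main region we use \eqref{eq:mean}, \eqref{eq:zhat} and $Z_i(T)=O(\rho_T)$, and obtain
\[
a^{m+1}_T=Z_0(T)+\sum_i\bar c^{\,m}_iZ_{i+1}(T)+o(\rho_T).
\]
So $a^{m+1}$ has profile $(1,\bar c^{\,m})=c^{m+1}$, which completes the induction. Part (i) follows from \eqref{eq:ind}, \eqref{eq:bcrp} and Lemma~\ref{lem:qp}(b). Part (ii) is the convergence of the posterior mean of $w$ to $w^*$.

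\medskip\noindent\textbf{Step D.}
Let $v<1$ and $m\ge1$. By \eqref{eq:lip}, the quadratic term in the exponent of \eqref{eq:laplace} differs from its value at $w=0$ by $O(|w|M_T^2)=|w|\,o(\ln T)$. Also $I_T(0)\sim W^1_T$, and the main region has posterior mass $1-o(1)$. Hence
\[
\frac{UP^{m+1}_T}{UP^1_T}\sim\int_{|w|\le1-\epsilon}
\frac{\exp\big\{d\,(\gamma-v|w|/2+o(1))\,|w|\ln T\big\}}{(1-|w|)^d}\,\mu_m(dw).
\]
The density of $\mu_m$ is
\[
\frac{\Gamma((K+m)\alpha)}{\Gamma(K\alpha)\Gamma(\alpha)^m}\,(1-|w|)^{K\alpha-1}\prod_{j\le m}w_j^{\alpha-1}.
\]
Substitute $w=y/\ln T$. Since $\gamma<0$, dominated convergence applies, and each coordinate contributes the factor $\Gamma(\alpha)(d|\gamma|\ln T)^{-\alpha}$. This proves (iii) with $\ell=m+1$.
\end{proof}

\section{On arbitrary priors}\label{sec:priors}

Theorem~\ref{thm:main} treats momentum and mean reversion differently. We now show that such an asymmetry is present for all priors and all orders.

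A \emph{buy-and-hold combination} of strategies divides the initial wealth among them and never transfers wealth between them. In a \emph{horse race market}, $f_t=\e_{k_t}$ for a winner $k_t\in\{1,\dots,K\}$; odds would multiply all wealths by the same factor and are omitted. A strategy then assigns a vector $u(\cdot\mid s)\in\Scal_K$ to each finite word $s$ of winners. These strategies form a compact space under pointwise convergence.

\begin{theorem}\label{thm:momentum}
Allow all orders and all priors of full support.
\begin{enumerate}
\item[(i)] In every market, each HOUP and each countable buy-and-hold combination of HOUPs satisfies
\begin{equation}\label{eq:mom}
\langle u_t,f_t\rangle\ge\langle u_{t-1},f_t\rangle\qquad(t\ge1).
\end{equation}
\item[(ii)] In horse race markets, a strategy is a pointwise limit of HOUPs if and only if it satisfies \eqref{eq:mom}, that is,
\begin{equation}\label{eq:rel}
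u(k\mid sk)\ge u(k\mid s)\quad\text{for all words $s$ and letters $k$.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
In inductive logic, \eqref{eq:rel} is Carnap's principle of nonnegative instantial relevance. It is known to hold for exchangeable predictors \cite{humburg}, which covers $\ell=1$ in horse races. Part (ii) says that it is the only constraint that survives iteration and passage to the limit.
\end{remark}

\begin{proof}
The original assets satisfy \eqref{eq:mom} with equality. If $UP^1,\dots,UP^{\ell-1}$ satisfy it, then \eqref{eq:alloc} and the Cauchy--Schwarz inequality give
\begin{align*}
\langle u^\ell_t,f_t\rangle\ge\int\langle\omega,X^\ell_t\rangle\,d\nu^\ell_t
&=\frac{\int\langle\omega,X^\ell_t\rangle^2\,d\nu^\ell_{t-1}}{\int\langle\omega,X^\ell_t\rangle\,d\nu^\ell_{t-1}}\\
&\ge\int\langle\omega,X^\ell_t\rangle\,d\nu^\ell_{t-1}=\langle u^\ell_{t-1},f_t\rangle .
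\end{align*}
The same computation applies to a buy-and-hold combination, with the current wealth shares in place of $\nu^\ell_t$. This proves (i) and the necessity in (ii). We prove sufficiency in three steps.

\medskip\noindent\textbf{Step A: two operations.}
Let $\Gcal$ be the smallest class of strategies that contains the interior constant strategies and is closed under convex combination of two allocations and under buy-and-hold combination of two strategies. The finite construction of a member of $\Gcal$ is an instance of the HOUP recursion, except that its priors have one or two atoms. Mix each of these priors with a fraction $\epsilon$ of the uniform law. By induction on the order, all wealths converge as $\epsilon\to0$ to their original, positive values. In a horse race the allocations are ratios of wealths, so they converge too.

Thus the closure $\bar\Gcal$ consists of limits of HOUPs, and its members satisfy \eqref{eq:rel}. It is compact and convex, and it contains all constant strategies. By continuity it is closed under buy-and-hold combination of two strictly positive members. It suffices to prove, for each $n$, the statement
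\begin{quote}
$(P_n)$ Every strategy satisfying \eqref{eq:rel} agrees with a member of $\bar\Gcal$ on all words of length at most $n$.
\end{quote}
The constant strategies give $(P_0)$.

\medskip\noindent\textbf{Step B: reduction to pure strategies.}
A pure strategy bets everything on one horse $\phi(s)$. It satisfies \eqref{eq:rel} exactly when $\phi(s)=k$ implies $\phi(sk)=k$. Call such a strategy \emph{conservative}.

Let $u$ satisfy \eqref{eq:rel}. Draw $\phi(\emptyset)$ from $u(\cdot\mid\emptyset)$. Given $\phi(s)$, draw $\phi(sk)$ from a maximal coupling of $u(\cdot\mid s)$ and $u(\cdot\mid sk)$. By \eqref{eq:rel} this coupling sends $k$ to $k$. So $\phi$ is almost surely conservative, and its mean is $u$. On words of bounded length, $u$ is therefore a finite convex combination of conservative strategies. It is enough to prove $(P_n)$ for those.

\medskip\noindent\textbf{Step C: changing one bet.}
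Assume $(P_n)$ and let $\phi$ be conservative. Take $u\in\bar\Gcal$ that agrees with $\phi$ up to length $n$. Let $s=s'k$ have length $n+1$. If $\phi(s')=k$, then $u$ and $\phi$ agree at $s$, by \eqref{eq:rel}. Suppose that $\phi(s')\ne k$. We construct a member of $\bar\Gcal$ that agrees with $\phi$ at $s$ and with $u$ at all other words of length at most $n+1$. Repeating this for each such $s$ proves $(P_{n+1})$.

Write $s=rk^m$ with $m\ge1$ maximal. Let $h$ be the last letter of $r$, or any letter other than $k$ if $r$ is empty. Since $\phi$ is conservative, $\phi(rk^i)\ne k$ for $0\le i<m$. Define $\psi(y)=h$ if $r$ is a prefix of $y$, and $\psi(y)=k$ otherwise. This strategy changes its bet only after a loss, so it is conservative. By $(P_n)$ it agrees with some $\tilde\psi\in\bar\Gcal$ up to length $n$.

For small $\epsilon,\delta>0$, let $q_\delta$ be the constant allocation with weight $\delta$ on $k$ and equal weights on the other horses. Consider the strictly positive members of $\bar\Gcal$
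\[
A=(1-2\epsilon)u+\epsilon\tilde\psi+\epsilon q_\delta,\qquad
A'=(1-\epsilon)\e_{\phi(s)}+\frac\epsilon K(1,\dots,1).
\]
Fix $\epsilon$ and let $\delta\to0$. For words $y$ of length at most $n$, the weight $A(j\mid y)$ stays bounded away from $0$, except possibly when $j=k$ and $r$ is a prefix of $y$. In that case $A(k\mid y)\ge\epsilon\delta$, with equality for $y=rk^i$, $0\le i<m$.

Among words of length at most $n+1$, only $s$ has the prefix $r$ followed by $m$ occurrences of $k$. So the wealth of $A$ is $O(\delta^m)$ after $s$, and at least a constant times $\delta^{m-1}$ after every other such word. The wealth of $A'$ is positive and independent of $\delta$.

Form the buy-and-hold combination with initial share $\delta^{m-1/2}$ in $A'$ and the rest in $A$. As $\delta\to0$, the share of $A'$ tends to $1$ after $s$, and to $0$ after every other word of length at most $n+1$. Now let $\epsilon\to0$. Compactness gives the required member of $\bar\Gcal$.
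\end{proof}

\begin{corollary}\label{cor}
Allow all priors of full support.
\begin{enumerate}
\item[(i)] Suppose that $\E[\xi_{t+1}\mid f_1,\dots,f_t]=\theta\xi_t$ for all $t\ge1$, for some interior $b$ and some $\theta\le0$. Then for all $\ell$ and $T$,
\[
\E\ln\big(UP^\ell_T/\Vcal(b)_T\big)\le1/\min_kb_k .
\]
\item[(ii)] Let the winners of a horse race form an irreducible Markov chain with transition matrix $P$ and entropy rate $H$. Some countable buy-and-hold combination of HOUPs almost surely has the log-optimal growth rate $-H$ if and only if $P_{jj}\ge P_{ij}$ for all $i,j$. A single combination works for all such $P$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $m_t=\E\langle a^\ell_{t-1},\xi_t\rangle$, which lies in $[-1,1/\min_kb_k-1]$. By \eqref{eq:mom}, $m_{t+1}=\theta\,\E\langle a^\ell_t,\xi_t\rangle\le\theta m_t$. Summing gives
\[
(1-\theta)\sum_{t\le T}m_t\le m_1-m_{T+1}\le1/\min_kb_k .
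\]
Conclude with $\ln(1+x)\le x$.

(ii) Enumerate as $R^1,R^2,\dots$ the stochastic matrices with positive rational entries that satisfy the stated condition. They are dense among all stochastic matrices that satisfy it. The strategy that bets row $j$ of $R^n$ after winner $j$, and row $1$ initially, satisfies \eqref{eq:rel}. By Theorem~\ref{thm:momentum}, some HOUP $U^{n,N}$ earns at least half the wealth of this strategy on every word of length $N$. Put
\[
Q=\sum_{n,N\ge1}\frac{2^{-n}}{N(N+1)}\,U^{n,N}.
\]
Let $\varpi$ be the stationary law of $P$. Keeping only the term with $N=T$ gives, almost surely and for each $n$,
\[
\liminf_T T^{-1}\ln Q_T\ge\sum_{i,j}\varpi_iP_{ij}\ln R^n_{ij}.
\]
If $P$ satisfies the condition, the supremum of the right side over $n$ is $-H$.

Conversely, let $u$ be any strictly positive strategy, with wealth $U$. Put $\Delta_t=\sum_j(\sqrt{u_{t,j}}-\sqrt{P_{k_tj}})^2$. The process
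\[
\prod_{t=2}^T\frac{(u_{t-1,k_t}/P_{k_{t-1}k_t})^{1/2}}{1-\Delta_{t-1}/2}
\]
is a nonnegative martingale, hence almost surely bounded. So
\[
\ln U_T\le-HT-\sum_{1\le t<T}\Delta_t+o(T).
\]
The rate $-H$ therefore cannot be exceeded, and attaining it forces $\Delta_t\to0$ along a set of density one. Each transition $i\to j$ with $P_{ij}>0$ has positive frequency. Applying \eqref{eq:rel} at these transitions gives $P_{jj}\ge P_{ij}$.
\end{proof}

\section{Examples and discussion}\label{sec:examples}

\subsection{A two-state Markov market}

Let $f_t=(1+\sigma\varepsilon_t,1-\sigma\varepsilon_t)$ with $0<\sigma\le1$. Here $\varepsilon_t=\pm1$ is a stationary symmetric Markov chain with autocorrelation $\theta\in(-1,1)$. The market is regular, with $b=(1/2,1/2)$ and $v=(1+\theta)/(1-\theta)$.

With Dirichlet priors, every additional order eventually helps if $\theta>0$ and eventually hurts if $\theta<0$. High orders beat the BCRP exactly when $\theta>1/2$. For $\theta>0$ the limiting weights $\lambda_\ell$ increase to $\theta$, so the recursion recovers the autocorrelation without being given any lagged variable. Table~\ref{tab} evaluates \eqref{eq:beta}.

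\begin{table}[h]
\centering
\caption{Exponents in $UP^\ell_T/UP^1_T=T^{\beta_\ell/2+o(1)}$. An entry above $1$ means that the BCRP is eventually beaten.}\label{tab}
\begin{tabular}{cc|ccccc}
\toprule
$\theta$&$v$&$\beta_2$&$\beta_3$&$\beta_4$&$\beta_5$&$\lim\beta_\ell$\\
\midrule
$1/3$&$2$&0.125&0.184&0.214&0.230&0.25\\
$1/2$&$3$&0.333&0.533&0.665&0.757&1\\
$2/3$&$5$&0.800&1.352&1.769&2.098&4\\
\bottomrule
\end{tabular}
\end{table}

These gains are polynomial, whereas the pattern-based methods of \cite{algoet,glu} gain exponentially for either sign of $\theta$. When $\sigma=1$ and $\theta>0$, Corollary~\ref{cor}(ii) recovers the full exponential gain from HOUPs with other priors. When $\theta<0$, Corollary~\ref{cor}(i) bounds the expected logarithmic gain over $b$ by $2$, for all priors and orders.

\subsection{The oscillating example}

The toy market of \cite{co,turinici} has price relatives alternating between $(1,2)$ and $(1,1/2)$. With $b=(1/2,1/2)$, the excess return alternates between $-2/3$ and $2/3$. The market is thus regular with $v=0$. For uniform priors, Theorem~\ref{thm:main}(iii) gives
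\[
\frac{UP^{\ell+1}_T}{UP^\ell_T}\sim\frac{2(\ell+1)}{\ln T}.
\]
At $T=50$, the first ten orders are found in \cite{turinici} to have increasing wealth. At sufficiently long horizons their ranking is exactly the reverse. The effect is only logarithmic in $T$, so short experiments need not show it.

\section{Conclusion}\label{sec:conclusion}

In regular markets with Dirichlet priors, the wealth exponent of each fixed order is determined by the number of assets and the variance ratio. Iterating Cover's construction pays when $v>1$, costs when $v<1$, and overtakes the BCRP exactly when $v>3$. With arbitrary priors the construction always obeys the momentum inequality \eqref{eq:mom}, and in horse races it approximates every strategy that does.

Theorem~\ref{thm:main} does not cover orders that grow with $T$, long memory, or an optimal portfolio on the boundary of the simplex. At $v=1$ it gives only $UP^\ell_T/UP^1_T=T^{o(1)}$. We have not characterized the limits of HOUPs in markets with strictly positive prices.

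\appendix

\section{Proof of Lemma~\ref{lem:bm}}\label{app}

(a) By definition of $M$, $\|Z_0(t)\|\le\rho_t$. Then \eqref{eq:shift} and \eqref{eq:rho} give $\|Z_i(t)\|\le5^i\rho_t$ by induction. In particular the integrals defining $B^i$ converge. For $t/(1+\delta)\le s\le t$,
\[
\|B^i_t-B^i_s\|\le M_t\,t^{1/4}(t-s)^{1/4}+\sum_{j<i}\int_s^t\|Z_j\|\le C\delta^{1/4}\,t\rho_t ,
\]
where $C$ depends only on $i$. Now use
\[
Z_i(t)-Z_i(s)=(B^i_t-B^i_s)/t-(1-s/t)Z_i(s).
\]

(b) The scaling flow $B\mapsto(e^{-\tau/2}B_{e^\tau s})_{s\ge0}$ preserves the law of $B$. It is ergodic, being the time shift of a stationary Ornstein--Uhlenbeck process. It maps $M_1$ to $M_{e^\tau}$. By Fernique's theorem $M_1$ has Gaussian tails. The Borel--Cantelli lemma along $t=2^n$ and the monotonicity of $t^{1/4}M_t$ give $M_T^2=O(\ln\ln T)$. The ergodic theorem gives
\[
\int_1^T\rho_t^2\,dt=\int_0^{\ln T}M_{e^\tau}^2\,d\tau=O(\ln T).
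\]

(c) The map $B\mapsto B^1$ commutes with scaling. By the ergodic theorem,
\[
\frac1{\ln T}\int_1^T\langle Z_i,Z_j\rangle\,dt\to\E\langle B^i_1,B^j_1\rangle\quad\text{almost surely.}
\]
We recall from \cite{jy} how to compute this expectation. By linearity it suffices to treat a standard real Brownian motion. For $s\le t$ we have $\E[B^1_sB_t]=s-s=0$. The increment $B^1_t-B^1_s$ is a linear functional of $(B_r)_{r\ge s}$, so it is uncorrelated with $B^1_s$. Also $\E(B^1_s)^2=s-2s+2s=s$. Hence $B^1$ is a standard Brownian motion, and by induction so is every $B^i$.

For $j>i$, the variable $B^j_1$ is a linear functional of $(B^{i+1}_s)_{s\le1}$, which is uncorrelated with $B^i_1$. Returning to $\R^d$, we get $\E\langle B^i_1,B^j_1\rangle=\mathbf 1_{i=j}\operatorname{tr}\Omega=dv\,\mathbf 1_{i=j}$. \qed

\end{document}
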